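# The Cost of an Unknown Noise Covariance in Learning Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long one trajectory of a stable $d$-dimensional linear system must be in order to learn its transition matrix to accuracy $\epsilon$, when the noise covariance is well conditioned but unknown. For matrices of bounded norm, the existing upper and lower bounds are $\tilde O(d^2/\epsilon^2)$ and $\Omega(d/\epsilon^2)$. We show that for stationary Gaussian systems the answer is $\Theta(d/\epsilon^2+d^2/\epsilon)$, and that it is attained by a closed-form estimator with no tuning parameters. If the spectral radius is at most $1-\gamma$, the answer becomes $d/\epsilon^2+\min\{d^2/\epsilon,\,d/\gamma\}$, up to logarithms of $d$. Thus slow mixing can cost every estimator a factor of $d$.

## 1 Introduction

The linear system $x_{t+1}=Ax_t+w_t$ is the basic model of learning from dependent data. Each step supplies $d$ numbers and $A$ has $d^2$ entries, so one expects about $d/\epsilon^2$ steps to determine $A$ to accuracy $\epsilon$. Simchowitz et al. (2018) showed that least squares comes close to this count without any mixing assumption.

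However, their bound contains one further term, the log-determinant of a state covariance matrix. This term can be of order $d^2$ or more even when $A$ is stable and has bounded norm, and the guarantee then becomes $\tilde O(d^2/\epsilon^2)$. The known lower bounds are of order $d/\epsilon^2$. This leaves open whether the extra factor of $d$ belongs to the analysis, to the estimator, or to the problem.

We answer this question for stationary Gaussian systems in which the learner, like least squares, is not given the noise covariance. Neither existing bound is sharp: the sample complexity is of order $d/\epsilon^2+d^2/\epsilon$. At constant accuracy, every estimator needs about $d^2$ steps, although $O(d)$ steps suffice once the covariance is revealed.

Next, we determine how this cost depends on the spectral gap $\gamma$. At constant accuracy the sample complexity is $d\min\{d,1/\gamma\}$, up to logarithms. The reason is that the noise covariance depends strongly on a narrow band of low frequencies, and a slowly mixing part of the system can hide that band. We state the results and explain the constructions first, then turn to related work and remaining questions. All proofs are in the appendix.

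## 2 Theory

### 2.1 Setup and Main Theorem

We observe $x_0,\dots,x_T\in\mathbb R^d$, where
$$x_{t+1}=Ax_t+w_t$$
and the $w_t\sim N(0,\Sigma)$ are independent of each other and of $x_0$. Both $A$ and $\Sigma$ are unknown. We write $\rho(A)$ for the spectral radius, $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, which may change from line to line. The trajectory is *stationary* if $x_0\sim N(0,\Gamma)$, where $\Gamma=A\Gamma A^\top+\Sigma$.

**Definition 1.** For $0\le\gamma\le 1/2$, let $\mathcal S(d,\gamma)$ be the set of pairs $(A,\Sigma)$ with
$$\rho(A)<1,\qquad \rho(A)\le 1-\gamma,\qquad \|A\|\le 3,\qquad \tfrac12 I\preceq\Sigma\preceq 2I .$$
The *sample complexity* $T^*(d,\epsilon,\gamma)$ is the least $T$ for which some estimator satisfies $\mathbb P(\|\hat A-A\|\le\epsilon)\ge 0.9$ on the stationary trajectory of every pair in $\mathcal S(d,\gamma)$.

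**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that, for all $d\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$c\Big(\frac d{\epsilon^2}+\frac{d^2}{\epsilon}\Big)\le T^*(d,\epsilon,0)\le C\Big(\frac d{\epsilon^2}+\frac{d^2}{\epsilon}\Big).$$
*For $0<\gamma\le1/2$, writing $\ell=\log^2(2d)$, we further have*
$$c\Big(\frac d{\epsilon^2}+\frac1\ell\min\Big\{\frac{d^2}{\epsilon},\frac d\gamma\Big\}\Big)\le T^*(d,\epsilon,\gamma)\le C\Big(\frac d{\epsilon^2}+\min\Big\{\frac{d^2}{\epsilon},\frac{\ell d}\gamma\Big\}\Big).$$

The first statement also holds if we allow $\rho(A)\le1$ and take the worst case over deterministic initial states. The upper bound for that setting is part of Proposition 3, and the lower bound follows by averaging over the stationary law.

### 2.2 An Optimal Estimator

The estimator combines two regressions.

1. Regress $x_{t+1}$ on $x_t$ by least squares. Let $\hat\Sigma$ be the average outer product of the residuals.
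2. Let $p=\lfloor T/2\rfloor$, and regress $x_{2j+1}$ on $(x_{2j},x_{2j+2})$ for $0\le j<p$. Let $\hat B_+$ be the coefficient of $x_{2j+2}$, and let $\hat Q$ be the sum of the residual outer products divided by $p-2d$.

We then set
$$\hat\Theta=\hat B_+^\top\hat Q^{-1},\qquad \hat A=\hat\Sigma\,\hat\Theta .$$

**Proposition 3.** *Let $\rho(A)\le1$, $\|A\|\le3$, $\frac12I\preceq\Sigma\preceq2I$ and $T\ge Cd$.*

*(a) For any initial state, with probability at least $0.9$,*
$$\|\hat A-A\|\le C\Big(\sqrt{\frac dT}+\frac{d^2}T\Big).$$

*(b) If the trajectory is stationary, $\rho(A)\le1-\gamma$ and $T\ge C\ell d/\gamma$, the same holds without the term $d^2/T$.*

The second regression has noise independent of its design. As a result, $\hat\Theta$ estimates $\Sigma^{-1}A$ at rate $\sqrt{d/T}$ (Lemma 5), and a learner who knew $\Sigma$ could stop there. Overfitting enters $\hat\Sigma$ only quadratically, which is why (a) contains $d^2/T$ in place of its square root. See A.3 for the proof.

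### 2.3 Two Systems That Look Alike

**Proposition 4.** *Let $d$ exceed a sufficiently large absolute constant, and let $2d\log d\le T\le d^3$. Then $T^*(d,\epsilon,\gamma)>T$ in each of the following cases:*

*(a) $\gamma=1/T$ and $\epsilon=c\min\{1,\,d^2/T\}$;*

*(b) $\gamma=cd/(T\log d)$ and $\epsilon=c\min\{1,\,d^2/(T\log d)\}$.*

We describe the construction for case (a) with $T\ge d^2$. Start with a stable Jordan block whose size is proportional to $d$. A very small feedback spreads its eigenvalues over a circle of radius about $d/T$, so that many of them leave the unit disc. Reflecting these back gives a second stable system. Its spectral density is almost the same as that of the first at frequencies above $d/T$.

The reflections together change the log-determinant of the noise covariance by about $d^2/T$. We show that a constant fraction of this change falls in a single direction. The two transition matrices are therefore about $d^2/T$ apart in operator norm.

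To hide the low frequencies, we append a second, independent Jordan block and add a very small random linear function of its state to the first block. This acts as an unknown trend with about $d$ degrees of freedom, and it makes the two systems indistinguishable. See A.4 for the proof.

## 3 Related Work

The closest results are the least squares bounds of Simchowitz et al. (2018) and Sarkar and Rakhlin (2019), surveyed by Tsiamis et al. (2022). They concern trajectories started at zero, and give $\tilde O(d^2/\epsilon^2)$ in the worst case over our class. Proposition 3(a) improves this bound in their setting too.

Jedra and Proutiere (2020) prove that least squares is optimal for stable systems after a burn-in time that depends on $A$. Zhou and Tu (2026) sharpen the dependence of least squares bounds on the instance. Hu and Li (2026) estimate $A$ and $\Sigma$ jointly under a stability assumption. Theorem 2 shows that no guarantee of the form $\tilde O(\sqrt{d/T})$ holds uniformly over $\mathcal S(d,0)$.

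Other sources of difficulty are also known. Tsiamis and Pappas (2021) prove exponential lower bounds when the noise excites few directions, whereas our noise is nearly isotropic. Tu et al. (2024) find an extra factor of the dimension for a prediction loss when few trajectories are available. Naeem and Pajic (2023) study the poor behavior of least squares on large Jordan blocks.

Several of our ingredients are classical. Regression on both neighbors goes back to Ogawara (1951); see also Dufour and Torrès (2000). Root reflection is the standard operation of spectral factorization. A related time reversal underlies the inconsistency of least squares with repeated explosive roots (Nielsen, 2008; Phillips and Magdalinos, 2013). Unknown trends are an instance of the incidental parameters of Neyman and Scott (1948). We also use an extrapolation argument of the kind developed by Turán (1984), and the eigenvalue averaging idea of Wegner (1981).

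## 4 Discussion

We have determined the sample complexity of learning a stationary linear system with unknown noise covariance, up to constants in general and up to logarithms under a spectral gap. The parameter count $d/\epsilon^2$ is correct for $\epsilon\le1/d$. At coarser accuracy, slow mixing has a cost that no estimator avoids.

Our hard instances are far from normal and have very large stationary variances, as one would expect from the log-determinant in the earlier bounds. The lower bound also relies on the system already being in motion when observation begins. It does not cover $x_0=0$, where the sample complexity may be smaller than our upper bound. We leave open that case, the logarithms in the second part of Theorem 2, and whether least squares itself attains the optimal rate.

## A Appendix

### A.1 Standard facts

Integrals are over the unit circle $|z|=1$ with normalized measure. A stationary system has spectral density $f(z)=(z-A)^{-1}\Sigma(z-A)^{-*}$, meaning that $\mathbb E x_tx_s^\top=\int z^{t-s}f$.

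**(F1)** For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F2)** Let $\Sigma=I$, $X=[x_0,\dots,x_{T-1}]$ and $W=[w_0,\dots,w_{T-1}]$. For fixed $V\succ0$ and a fixed unit vector $a$, with probability at least $1-\delta$,
$$|(XX^\top+V)^{-1/2}XW^\top a|^2\le\log\det(I+V^{-1}XX^\top)+2\log(1/\delta)$$
(Abbasi-Yadkori et al., 2011, Theorem 1).

**(F3)** A centered $d\times d$ matrix $Q$ with jointly Gaussian entries satisfies $\mathbb E\|Q\|\le\sqrt{2v\log(2d)}$, where $v=\max\{\|\mathbb EQQ^\top\|,\|\mathbb EQ^\top Q\|\}$ (Tropp, 2015, Theorem 4.1.1).

**(F4)** If two centered Gaussian laws on $\mathbb R^D$ have covariances with $(1-\delta)V_0\preceq V_1\preceq(1+\delta)V_0$ and $\delta\le1/2$, their total variation distance is at most $\delta\sqrt D$. This follows from Pinsker's inequality.

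**(F5)** The Hilbert matrix $(1/(i+j+1))_{0\le i,j<m}$ has least eigenvalue at least $C^{-m}$ (Widom and Wilf, 1966).

### A.2 Proof of main theorem

The upper bounds follow from Proposition 3.

For the lower bounds, we first recall why $T^*\ge cd/\epsilon^2$. Take $\Sigma=I$ and $A=e_1u^\top$, where $u$ ranges over a $3\epsilon$-separated set of at least $4^d$ points in the ball of radius $12\epsilon\le1/2$. Here $\Gamma=I+\theta e_1e_1^\top$ with $\theta=u^\top\Gamma u\le2|u|^2$. The Kullback–Leibler divergence from the trajectory law with $A=0$ is therefore at most $(T+1)\theta/2\le144(T+1)\epsilon^2$. Fano's inequality gives the claim.

This term dominates the others if $d$ is bounded or $\epsilon\le1/d$, so assume that $d$ is large and $\epsilon>1/d$. Let $c'$ be a small constant. For $\gamma=0$, apply Proposition 4(a) with $T=\lfloor c'd^2/\epsilon\rfloor$.

For $\gamma>0$, put $m=\min\{d^2/\epsilon,d/\gamma\}$ and $T=\lfloor c'm/\log d\rfloor$. If $T<2d\log d$, then $m/\ell\le Cd$ and we are done. Otherwise Proposition 4(b) applies, with gap at least $\gamma$ and error at least $\epsilon$. Hence $T^*(d,\epsilon,\gamma)>T$. ∎

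### A.3 Proof of Proposition 3

Under an invertible change of coordinates $x\mapsto Mx$, we have $\hat\Sigma\mapsto M\hat\Sigma M^\top$ and $\hat\Theta\mapsto M^{-\top}\hat\Theta M^{-1}$. Thus $\hat A\mapsto M\hat AM^{-1}$. At the cost of a factor $2$ in the error, we may assume throughout this section that $\Sigma=I$ and $\|A\|\le6$. We also assume $T\ge Cd$. In Lemmas 5–7, $x_0$ is deterministic.

**Lemma 5.** *With probability at least $0.99$, $\|\hat\Theta-A\|\le C\sqrt{d/T}$.*

*Proof.* Let $J=I+A^\top A$. Then
$$Jx_{2j+1}=Ax_{2j}+A^\top x_{2j+2}+(w_{2j}-A^\top w_{2j+1}).$$
The last term has covariance $J$ and is uncorrelated with $Aw_{2j}+w_{2j+1}$. The even states depend only on the vectors $Aw_{2j}+w_{2j+1}$. Conditional on the even states, the second regression is thus a Gaussian linear model with $B_+=J^{-1}A^\top$ and noise covariance $J^{-1}$.

Let $Z$ be its $2d\times p$ design matrix. The precision matrix of $(x_1,\dots,x_T)$ is at most $(1+\|A\|)^2I\preceq49I$. The $p'=\lfloor p/2\rfloor$ columns of $Z$ with odd $j$ involve distinct states. They therefore have the law of $Z'+G/7$, where $G$ is standard Gaussian and independent of $Z'$. Restricting to a $(p'-2d)$-dimensional subspace of $\ker Z'$ and using (F1) gives $\sigma_{\min}(Z)\ge c\sqrt T$ with probability at least $0.999$.

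The coefficient error has the law of $J^{-1/2}G'(ZZ^\top)^{-1/2}$, with $G'$ a $d\times2d$ standard Gaussian matrix. Also, $J^{1/2}\hat QJ^{1/2}$ is a normalized Wishart matrix with $p-2d$ degrees of freedom. By (F1), both $\|\hat B_+-J^{-1}A^\top\|$ and $\|\hat Q-J^{-1}\|$ are at most $C\sqrt{d/T}$ with the required probability. The lemma follows because $I\preceq J\preceq37I$. ∎

**Lemma 6.** *Let $\rho(A)\le1$, and let $\Omega$ be the covariance matrix of $(u^\top x_t)_{t<T}$ for any $u$. Its $4d$-th largest eigenvalue is at least $\varrho^2\operatorname{tr}\Omega$, where $\varrho=C^{-d}T^{-5/2}$.*

*Proof.* Put $T'=T-1$. Choose $i$ so that the sequence $\kappa_t=u^\top A^te_i$ has the largest value of $\kappa_*=\max_{t<T'}|\kappa_t|$. Then $\operatorname{tr}\Omega\le dT^2\kappa_*^2$. After deleting its zero first row and column, $\Omega\succeq\mathcal K\mathcal K^\top$, where $\mathcal K$ is convolution with $\kappa$ on sequences of length $T'$. It suffices to find a $4d$-dimensional complex space on which
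$$|\mathcal K\varphi|\ge C^{-d}T^{-3/2}\kappa_*|\varphi|.\tag{1}$$

Identify sequences with their generating functions. Let $\mathcal R_m$ consist of the functions $P(\zeta)/\prod_{j=1}^m(1-\lambda_j\zeta)$ with $\deg P<m$ and $|\lambda_j|\le1$. Then $\kappa\in\mathcal R_d$. Put $L=\lfloor T'/(5d)\rfloor$ and $\delta=1-3^{-1/L}\le1/4$. We claim that every $F\in\mathcal R_{5d}$ satisfies
$$\sup_{|\zeta|\le1-\delta}|F(\zeta)|\le2T\max_{t<T'}|F_t|.\tag{2}$$
For $t_0<L$, the sequence $j\mapsto F_{t_0+jL}$ obeys the linear recurrence with roots $\lambda_1^L,\dots,\lambda_{5d}^L$. Interpolate $x^j$ at these roots in Newton form. The $i$-th divided difference has modulus at most $\binom ji$, and the coefficients of the $i$-th basis polynomial have absolute sum at most $2^i$. Hence
$$|F_{t_0+jL}|\le\sum_{i<5d}2^i\binom ji\max_{t<T'}|F_t|.$$
Since $2^i\sum_j\binom ji3^{-j}=3/2$, summing over $j$ and $t_0$ proves (2).

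Let $r=1-2\delta$, so that $r^{-T}\le C^d$. By Cauchy's estimate, there is a point $\zeta_0$ on the unit circle with $|\kappa(r\zeta_0)|\ge C^{-d}\kappa_*$. Let $\mathcal M(F)$ be the geometric mean of $|F|$ on the circle with center $r\zeta_0$ and radius $\delta$. This quantity is multiplicative, and Jensen's formula gives $\mathcal M(\kappa)\ge C^{-d}\kappa_*$.

Consider the functions $\varphi=P(\zeta)/(1-\bar\zeta_0\zeta)^{4d}$ with $\deg P<4d$. Their first $T'$ coefficients form a space of dimension $4d$. Since $\mathcal M(\zeta-\alpha)=\max\{\delta,|\alpha-r\zeta_0|\}$, factoring $P$ shows that on $|\zeta|=r$,
$$|P(\zeta)|\le\mathcal M(P)\Big(1+\frac{|\zeta-r\zeta_0|}\delta\Big)^{4d}\le\mathcal M(P)\Big(\frac{5|\zeta-\zeta_0|}{2\delta}\Big)^{4d}.$$
As $\mathcal M(1-\bar\zeta_0\zeta)=2\delta$, we get $|\varphi(\zeta)|\le5^{4d}\mathcal M(\varphi)$ there. Cauchy's estimate then gives $\max_{t<T'}|\varphi_t|\le C^d\mathcal M(\varphi)$.

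Finally, $\kappa\varphi\in\mathcal R_{5d}$. By (2), $|\mathcal K\varphi|\ge\mathcal M(\kappa)\mathcal M(\varphi)/(2T)$, which proves (1). ∎

**Lemma 7.** *Let $\rho(A)\le1$ and $G=\mathbb EXX^\top$. With probability at least $0.98$, we have $\tau^2G\preceq XX^\top\preceq100d\,G$, where $\tau=c\varrho^4/d^2$.*

*Proof.* Let $\tilde X=G^{-1/2}X$. By Markov's inequality, $\|\tilde X\|\le10\sqrt d$ with probability at least $0.99$.

For a unit vector $u$, the vector $u^\top\tilde X$ is Gaussian, with mean $\mu$ and covariance $\Omega$ satisfying $|\mu|^2+\operatorname{tr}\Omega=1$. If $\operatorname{tr}\Omega\ge\tau$, then by Lemma 6 it has $4d$ independent coordinates, in a suitable orthonormal basis, each of variance at least $\varrho^2\tau$. Thus
$$\mathbb P(|u^\top\tilde X|\le2\tau)\le(4\tau/\varrho^2)^{2d}.$$
If $\operatorname{tr}\Omega<\tau$, the same event requires a deviation of at least $1/2$ from the mean. This has probability at most $2e^{-1/(16\tau)}$.

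Take a net of the unit sphere with mesh $\tau/(10\sqrt d)$ and size at most $(30\sqrt d/\tau)^d$. For small $c$, the union bound over this net is at most $0.01$. Outside the two exceptional events, $\sigma_{\min}(\tilde X)\ge\tau$. ∎

**Lemma 8.** *For a stationary trajectory with $\rho(A)\le1-\gamma$ and $T\ge C\ell d/\gamma$, we have $\frac12T\Gamma\preceq XX^\top\preceq\frac32T\Gamma$ with probability at least $0.99$.*

*Proof.* For this proof only, replace $x_t$ by $\Gamma^{-1/2}x_t$, so that $\int f=I$. The entries of $\mathbb EX^\top X$ are $\operatorname{tr}A^{|t-s|}$, so its norm is at most $\nu=2d/\gamma$.

Let $X'$ be an independent copy of $X$. By Jensen's inequality and rotation of the pair $(X,X')$,
$$\Delta:=\mathbb E\|XX^\top-TI\|\le\mathbb E\|XX^\top-X'X'^\top\|\le2\,\mathbb E\|X'X^\top\|.$$
Given $X$, the matrix $Q=X'X^\top$ is Gaussian, with
$$\mathbb E[Q^\top Q\mid X]\preceq\nu XX^\top,\qquad\mathbb E[QQ^\top\mid X]=\int\phi f,\qquad\phi(z)=\Big|\sum_{t<T}z^tx_t\Big|^2.$$
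Each $\phi(z)$ is a nonnegative Gaussian quadratic form with mean at most $\nu T$, so its $L^m$ norm is at most $2m\nu T$. Jensen's inequality, applied along a top eigenvector, gives $\|\int\phi f\|^m\le\int\phi^m\operatorname{tr}f$. With $m=\lceil\log 2d\rceil$ we obtain $\mathbb E\|\int\phi f\|\le Cm\nu T$.

Now (F3) yields
$$\Delta\le C\sqrt{m\nu\,(mT+T+\Delta)}.$$
Hence $\Delta\le T/200$ under the stated condition, and Markov's inequality finishes the proof. ∎

*Proof of Proposition 3.* Let $\Pi_X$ be the projection onto the row space of $X$. Then
$$T\hat\Sigma=WW^\top-W\Pi_XW^\top.$$
Apply (F2) on a $1/2$-net of the unit sphere. Except with probability $0.01$, the event $V\preceq XX^\top\preceq\lambda V$ implies $\|W\Pi_X\|^2\le Cd\log(2\lambda)$.

For (a), condition on $x_0$. Lemma 7 gives $\|W\Pi_X\|^2\le Cd(d+\log T)$. By (F1) and the inequality $\log T\le d+\sqrt{T/d}$,
$$\|\hat\Sigma-I\|\le C\big(\sqrt{d/T}+d^2/T\big).$$
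For (b), Lemma 8 allows $\lambda=3$, and so $\|\hat\Sigma-I\|\le C\sqrt{d/T}$. Each bound holds with probability at least $0.95$. We conclude by Lemma 5 and the identity $\hat A-A=(\hat\Sigma-I)\hat\Theta+(\hat\Theta-A)$. ∎

### A.4 Proof of Proposition 4

Throughout, $d$ is large, and $o(1)$ refers to $d\to\infty$ uniformly in $T$. Let $n$ be the least integer with $n\ge6\log_2d$ and $n\equiv2\pmod4$. Put
$$K=\lfloor d/5\rfloor,\qquad b=\frac K{100T}.$$
The two cases differ only in the following choices:

| Case | $\beta$ | $k_*$ |
|---|---|---|
| (a) | $1/T$ | $\min\{T/K,\ K/10\}$ |
| (b) | $b/(2n)$ | $\min\{T/K,\ K/(5\log d)\}$ |

In both cases $k_*\ge n$. Let $k=nl$ be the largest multiple of $n$ not exceeding $k_*$, and put $q=1-\beta$. Then
$$k\ge k_*/2,\qquad k\le K/10,\qquad kb\le1/100,\qquad d^{-3}\le\beta\le b/(2n).$$
It suffices to show that accuracy $kb/1000$ is unattainable on $\mathcal S(d,\beta)$.

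Let $N$ denote the nilpotent shift, $Ne_j=e_{j+1}$. On $\mathbb R^k$ define
$$A_0=qI+N,\qquad\Sigma_0=I,\qquad U=A_0+e_1v^\top,$$
where $v$ is given by the polynomial identity
$$1-\sum_{j=1}^kv_j\xi^j=(1-b^n\xi^n)^l.$$
Note that $\sum_j|v_j|=(1+b^n)^l-1\le kb/1000$.

The characteristic polynomial of $U$ is $((z-q)^n-b^n)^l$. Its roots are $\lambda=q+be^{i\phi}$, where $e^{i\phi}$ is an $n$-th root of unity. Our choice of $n$ gives $|\cos\phi|\ge\sin(\pi/n)\ge3/n$. Also $\big||\lambda|-1-b\cos\phi\big|\le\beta+b^2\le b/n$. Therefore
$$\big||\lambda|-1\big|\ge b/n.\tag{3}$$

**Lemma 9.** *There is a pair $(A_1,\Sigma_1)$ with spectral density $(z-U)^{-1}(z-U)^{-*}$ such that*
$$\rho(A_1)\le1-\beta,\qquad\|A_1\|\le2.5,\qquad0.9I\preceq\Sigma_1\preceq I,\qquad\|A_1-A_0\|\ge kb/200.$$

*Proof.* Let $V$ have real orthonormal rows spanning the left invariant subspace of $U$ for the eigenvalues outside the unit circle. Write $VU=\Lambda V$, and set
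$$G=\sum_{j\ge1}\Lambda^{-j}(\Lambda^{-j})^\top,\qquad P=V^\top G^{-1}V,\qquad\Sigma_1=(I+P)^{-1},\qquad A_1=\Sigma_1U.$$
We have $\Lambda G\Lambda^\top=G+I$ and $I-\Sigma_1=V^\top(G+I)^{-1}V$. These give
$$P=U^\top(I-\Sigma_1)U=U^\top(U-A_1).\tag{4}$$
Expanding and using (4) shows that $(z-A_1)^*\Sigma_1^{-1}(z-A_1)=(z-U)^*(z-U)$ on the unit circle.

The matrix $A_1$ agrees with $U$ on $\ker V$, and $VA_1=G\Lambda^{-\top}G^{-1}V$. It therefore keeps the stable eigenvalues of $U$ and inverts the others. By (3), $\rho(A_1)\le1-b/(2n)\le1-\beta$. This proves the claims about stability and the spectral density.

Next,
$$h:=\log\det(I+P)=2\sum_{|\lambda|>1}\log|\lambda|.$$
At least a quarter of the eigenvalues have $\cos\phi\ge1/2$, and hence $\log|\lambda|\ge b/3$. Thus $kb/6\le h\le2kb$. Since $h\le\operatorname{tr}P\le e^h-1$,
$$kb/6\le\operatorname{tr}P\le3kb.$$
The bounds on $\Sigma_1$ follow, and $\|A_1\|\le\|U\|\le2.5$.

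It remains to pass from the trace of $P$ to its norm. Put $E=G^{-1/2}V$ and $\tilde\Lambda=G^{-1/2}\Lambda G^{1/2}$. Then $P=E^\top E$, $EU=\tilde\Lambda E$ and $\tilde\Lambda\tilde\Lambda^\top=I+G^{-1}$. Hence
$$\|\tilde\Lambda-I\|_F^2=\operatorname{tr}P+2\sum_{|\lambda|>1}\operatorname{Re}(1-\lambda)\le7kb,$$
and so $\|\tilde\Lambda-qI\|\le1/2$.

The identity $EU=\tilde\Lambda E$ says that the columns of $E$ satisfy
$$E_{j+1}=(\tilde\Lambda-qI)E_j-v_jE_1\qquad(j<k).$$
Summing norms gives $\sum_j|E_j|\le3|E_1|$. Thus $\operatorname{tr}P\le9|E_1|^2\le9\|P\|$. By (4),
$$\|U-A_1\|\ge\|P\|/\|U\|\ge kb/135.$$
Since $\|U-A_0\|\le kb/1000$, the lemma follows. ∎

Let $Y=[y_0,\dots,y_T]$ be a stationary trajectory of $(A_i,\Sigma_i)$. For $a=[a_0,\dots,a_T]\in\mathbb R^{k\times(T+1)}$, let $\|a\|_i$ be the standard deviation of $\sum_ta_t^\top y_t$. Define the space of trends
$$\mathcal V=\{(q^tp(t))_{0\le t\le T}:\ p\text{ a polynomial of degree}<K\},$$
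and let $\Pi$ be the orthogonal projection onto it.

**Lemma 10.** *For all $a$, we have $\|a\|_0\ge\|a\|_F/3$ and $\|a\|_i\le d^{4k}\|a\|_F$ for $i=0,1$. If $a\Pi=0$, then*
$$\big|\,\|a\|_1^2-\|a\|_0^2\,\big|\le d^{-3}\|a\|_0^2.$$

*Proof.* Put $D=z-A_0$ and $\xi=1/(z-q)$, so that $D^{-1}=\sum_{j<k}\xi^{j+1}N^j$. By the Sherman–Morrison formula,
$$(z-U)^{-1}=D^{-1}\Phi,\qquad\Phi=I+\frac{e_1v^\top D^{-1}}{(1-b^n\xi^n)^l}.$$
Bounding each entry of $v^\top D^{-1}$ gives
$$\|\Phi-I\|\le\sqrt k\;\frac{(1+b^n\max\{1,|\xi|\}^n)^l-1}{|1-b^n\xi^n|^l}.\tag{5}$$
If $|z-q|\ge2b$, the right side is at most $4k^{3/2}2^{-n}\le4d^{-9/2}$.

If $|z-q|<2b$, put $\omega=(z-q)/b$. By (3), $\omega$ is at distance at least $1/n$ from every $n$-th root of unity. This forces $|\omega^n-1|\ge1/2$, because $|(1+\eta)^{1/n}-1|<1/n$ whenever $|\eta|<1/2$. The right side of (5) is then at most $\sqrt k\,(2+2|\omega|^n)^l$, so $\|\Phi\|\le3^k$.

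The first two claims now follow from $\|D\|\le3$ and $\|D^{-1}\|\le k\beta^{-k}$.

For the last claim, write $\zeta=\bar z$ and
$$g(\zeta)=(\zeta-A_0^\top)^{-1}\sum_ta_t\zeta^t.$$
Then $\|a\|_0^2=\int|g|^2$ and $\|a\|_1^2=\int|\Phi^*g|^2$. The condition $a\Pi=0$ says that $\sum_ta_t\zeta^t$ vanishes to order $K$ at $q$. So $g$ is a polynomial of degree less than $T$ which vanishes to order $K-k$ there.

On the disc $|\zeta-q|\le K/T$ we have $|g|\le e^K\sqrt T\|a\|_0$. By the Schwarz lemma, on $|\zeta-q|\le2b$,
$$|g|\le50^{-(K-k)}e^K\sqrt T\,\|a\|_0.$$
Splitting the integral at $|z-q|=2b$ yields
$$\big|\,\|a\|_1^2-\|a\|_0^2\,\big|\le\big(12d^{-9/2}+9^k\,50^{-2(K-k)}e^{2K}T\big)\|a\|_0^2\le d^{-3}\|a\|_0^2.\qquad∎$$

We now build the block that produces the trends. Let $S=[s_0,\dots,s_T]$ be a stationary trajectory of $(qI+N,I)$ on $\mathbb R^{4K}$, independent of $Y$.

**Lemma 11.** *With probability $1-o(1)$, there are matrices $B,B'$ such that*
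$$\Pi=BS+B',\qquad\|B\|,\|B'\|\le d^{-5k}.$$

*Proof.* Put $\alpha=\beta T/K$, so that $\beta\le\alpha\le1$. Factors polynomial in $d$ will be absorbed into $C^K$. Rescale the coordinates by $\tilde s_t^{\,i}=\beta^{i-1/2}s_t^i$.

*The stationary covariance.* First,
$$\operatorname{Var}\tilde s_t^{\,i}=\beta^{2i-1}\sum_{j=1}^i\int|z-q|^{-2j}\le2.$$
For a lower bound, take $u\in\mathbb R^{4K}$ and let $p(x)=\sum_iu_ix^{i-1}$. Keep only the first noise coordinate, and substitute $\omega=(1-qz)/(z-q)$. This gives
$$\operatorname{Var}(u^\top\tilde s_0)\ge\int\frac\beta{|z-q|^2}\Big|p\Big(\frac\beta{z-q}\Big)\Big|^2=\frac1{1+q}\int_{|\omega|=1}\Big|p\Big(\frac{\omega+q}{1+q}\Big)\Big|^2\ge C^{-K}|u|^2.\tag{6}$$
The last step holds because the substitution $\omega=(1+q)x-q$ increases the absolute sum of the coefficients by a factor of at most $3^{4K}$.

*A Hankel matrix.* Define $H_{ij}=\tilde s_0^{\,4K-i-j}$ for $0\le i,j<2K$. By (6), $H$ has the law of $H'+C^{-K}\eta H_0$. Here $H_0$ is the Hilbert matrix, and $\eta\sim N(0,1)$ is independent of the symmetric matrix $H'$. By (F5), each eigenvalue increases with $\eta$ at rate at least $C^{-K}$. Hence $\mathbb P(\sigma_{\min}(H)\le t)\le C^Kt$. After enlarging $C$, we have $\|H^{-1}\|\le C^K$ with probability $1-o(1)$.

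*Expanding the trajectory.* Let $\psi_j(t)=\beta^j\binom tjq^{t-j}$. Unrolling the recursion through $2K$ consecutive coordinates gives, for $0\le i<2K$,
$$\tilde s_t^{\,4K-i}=\sum_{j<2K}H_{ij}\psi_j(t)+R_{it}.\tag{7}$$
The remainder collects the noise entering these coordinates and the input from coordinate $2K-i$. Before rescaling, an input entering $j$ coordinates upstream has total weight at most $\binom t{j+1}\le\binom T{2K}$. Therefore
$$(\mathbb ER_{it}^2)^{1/2}\le(\sqrt2+2K)\,\beta^{2K}\binom T{2K}\le C^K\alpha^{2K}.$$
It follows that $\|R\|\le C^K\alpha^{2K}$ with probability $1-o(1)$.

*Expanding a trend.* Let $\psi=(q^tp(t))_t\in\mathcal V$ have norm at most $1$. Then
$$\psi=\sum_{j<K}c_j\psi_j,\qquad c_j=(q/\beta)^j\,\nabla^jp(0),$$
where $\nabla$ is the forward difference. We have $|p|\le q^{-T}\le e^{2K}$ on $\{0,\dots,T\}$. Newton's formula with step $L=\lfloor T/K\rfloor$ gives, for complex $|x|\le2T$,
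$$|p(x)|\le e^{2K}\sum_{j<K}2^j\left|\binom{x/L}j\right|\le C^K.$$
Cauchy's estimate gives $|\nabla^jp(0)|\le\sup_{[0,j]}|p^{(j)}|\le C^K(K/T)^j$. Thus $|c_j|\le C^K\alpha^{-K}$.

Apply this expansion to each row of $\Pi$, and solve (7) for the $\psi_j$. We obtain $\Pi=BS+B'$ with
$$\|B\|\le C^K\alpha^{-K}\beta^{2K}\le(C\alpha)^K,\qquad\|B'\|\le(C\alpha)^K.$$
In case (a), $\alpha=1/K$, so $(C\alpha)^K\le d^{-K/2}$. In case (b), $\alpha=1/(200n)$, so $(C\alpha)^K\le e^{-K}$. In each case this is at most $d^{-5k}$, by the choice of $k_*$. ∎

*Proof of Proposition 4.* Let $M$ be a $k\times4K$ matrix of independent $N(0,T^{-4})$ entries, independent of $Y$ and $S$. Under hypothesis $i\in\{0,1\}$, draw $Y$ from $(A_i,\Sigma_i)$ and observe
$$x_t=(y_t+Ms_t,\ s_t),$$
padded to dimension $d$ with independent standard Gaussian coordinates.

Given $M$, this is a stationary linear system, obtained from a block diagonal one by the change of coordinates $\left(\begin{smallmatrix}I&M\\0&I\end{smallmatrix}\right)$. With probability $1-o(1)$ we have $\|M\|\le C\sqrt d/T^2=o(kb)$. On this event, Lemma 9 shows that the system belongs to $\mathcal S(d,\beta)$, and that transition matrices under the two hypotheses are at least $kb/300$ apart. An estimator of accuracy $kb/1000$ would therefore give a test with both error probabilities at most $0.1+o(1)$.

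We show that no such test exists. The law of $S$ is the same under both hypotheses, so condition on a value of $S$ satisfying Lemma 11. Averaged over $M$, the matrix $Y+MS$ is then centered Gaussian. Its inner product with $a$ has variance
$$V_i(a)=\|a\|_i^2+T^{-4}\|aS^\top\|_F^2.$$
Put $a'=a(I-\Pi)$ and $V_*(a)=\|a'\|_0^2+T^{-4}\|aS^\top\|_F^2$. Since $\Pi=S^\top B^\top+B'^\top$,
$$\|a\Pi\|_F\le d^{-5k}\big(\|aS^\top\|_F+\|a'\|_F+\|a\Pi\|_F\big).$$
Rearranging and using the first part of Lemma 10,
$$\|a\Pi\|_i\le2d^{-k}(T^2+3)\sqrt{V_*(a)}\le d^{-3}\sqrt{V_*(a)}.$$
The second part of Lemma 10 applies to $a'$. By the triangle inequality,
$$\big|\sqrt{V_i(a)}-\sqrt{V_*(a)}\big|\le2d^{-3}\sqrt{V_*(a)}\qquad(i=0,1).$$
The two conditional covariance matrices thus agree within a factor $1\pm Cd^{-3}$, in dimension $k(T+1)\le d^4$. By (F4), the conditional laws are within $C/d$ in total variation. The unconditional laws are therefore within $o(1)$, and the two errors of any test sum to at least $1-o(1)$. This is a contradiction. ∎
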